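# The Minimax Width of Simultaneous Confidence Bands for Proximal Causal Learning with Weak Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Two proxies of an unobserved confounder can identify the counterfactual distribution through a pair of bridge functions. We determine how wide a simultaneous band for this distribution must be when the bridges are approximated by $d$ basis functions and the proxy strength is $\kappa$. Existing bands assume bounded bridges and restrict the entropy of the unknown outcome bridges. First, we estimate the treatment bridge recursively, which replaces the requirement $d^2=o(n\kappa^2)$ by $d\log^6n=o(n\kappa^2)$. Second, we prove that the resulting CDF bands have asymptotically exact coverage without an entropy assumption, even when the bridges diverge. Inversion gives density-free bands for the quantile treatment effect. Finally, we prove matching lower bounds. For bounded bridges, each threshold is estimable at rate $n^{-1/2}$, but the minimax band width has order $\sqrt{\min\{d,\log(e/\kappa)\}/n}$. When $d\gg\log(1/\kappa)\to\infty$, the minimax half-width is
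$$\{1+o(1)\}\,\sigma\sqrt{\frac{2\log N_*}{n}},\qquad N_*=\min\Big\{\frac{\sqrt d}{\kappa},\frac1{\kappa^2}\Big\},$$
where $\sigma^2$ is the largest pointwise asymptotic variance. The proposed bands attain this constant without knowing $\kappa$.

## 1 Introduction

Proximal methods adjust for an unobserved confounder by solving two integral equations in observed proxies (Miao et al., 2018; Cui et al., 2024). Solving them at every outcome threshold recovers the counterfactual CDFs and the quantile treatment effect (QTE). Wang et al. (2026, Theorem 3.2) construct simultaneous bands for both targets while the proxy strength $\kappa$ tends to zero. Their theorem leaves three challenges.

*First*, their bias bound is negligible only when $d/(\kappa\sqrt n)\to0$. *Second*, their bridges are bounded, and the true outcome bridges satisfy an entropy bound whose constants stay fixed as the proxies weaken. *Third*, it is not known what width is achievable without this assumption.

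For the first challenge, we update the treatment bridge one observation at a time. The remainder of the doubly robust estimator becomes a martingale plus a telescoping sum. Its bound depends on $\sqrt d\log^2n$ in place of $d$ (Theorem 3.1).

For the second, we derive an entropy bound from the bridge equation itself (Lemma 3.1). This yields exact CDF coverage and valid QTE bands, uniformly over a model that permits diverging bridges and requires no limiting process (Theorem 3.2).

For the third, we construct latent-variable models in which no procedure improves the order of our width, and models in which none improves its leading constant (Theorem 3.3). Thus the entropy assumption is unnecessary for coverage. Without it, bands of width $O(n^{-1/2})$ are impossible once both $d$ and $1/\kappa$ diverge.

## 2 Background and Notation

We observe $n$ independent copies of $O=(Y,A,Z,W,X)\sim P$, where $P$ may depend on $n$. The treatment $A$ is binary, $Y=Y(A)$ is real, $X$ contains covariates, and $Z,W$ are proxies for a latent $U$. The proximal model imposes $Y(a)\perp A\mid U,X$, $\;Y\perp Z\mid U,A,X$, $\;W\perp(A,Z)\mid U,X$, and $0<P(A=1\mid U,X)<1$. The targets are
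$$F_a(y)=P\{Y(a)\le y\},\qquad Q_a(\tau)=\inf\{y:F_a(y)\ge\tau\},\qquad \Delta_Q=Q_1-Q_0 .$$

### 2.1 Proximal Identification

The outcome bridge $h_{a,y}$ and the treatment bridge $q_a$ solve
$$E[\mathbf 1\{Y\le y\}-h_{a,y}(W,X)\mid A=a,Z,X]=0,\qquad E[\mathbf 1\{A=a\}q_a(Z,X)\mid W,X]=1 .$$
If $Z$ is complete for $U$ given $(A,X)$, then $F_a(y)=Eh_{a,y}(W,X)$.

Given prespecified bases, put $w=b_W(W,X)$ and $z=\mathbf 1\{A=a\}b_Z(Z,X)$. We suppress the arm $a$ where possible. Define
$$\Sigma=Ezw^\top,\quad \gamma(y)=Ez\mathbf 1\{Y\le y\},\quad \theta(y)=\Sigma^{-1}\gamma(y),\quad \alpha=\Sigma^{-\top}Ew .$$
The finite-dimensional target is $F_a^\circ(y)=Ew^\top\theta(y)$. Its influence function is
$$\varphi_{a,y}(O)=w^\top\theta(y)+z^\top\alpha\,[\mathbf 1\{Y\le y\}-w^\top\theta(y)]-F_a^\circ(y).$$
Let $\sigma(P)=\max_a\sup_y(E\varphi_{a,y}^2)^{1/2}$.

The quantities $d\ge1$, $\kappa\in(0,1]$ and $B_h,B_q\ge1$ may depend on $n$. Write $B=B_hB_q$ and $\ell=\log n$. Fix positive constants $c_b,C_b,c_0$ and a sequence $\beta_n=o\{B/(\ell\sqrt n)\}$.

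**Assumption 2.1.** For both arms:

1. The bases have a common dimension at most $d$, and $\|w\|^2,\|z\|^2\le C_bd$. The eigenvalues of $Eww^\top$ and $Ezz^\top$ lie in $[c_b,C_b]$.
2. $\sigma_{\min}(\Sigma)\ge\kappa$.
3. Almost surely, $\sup_y|w^\top\theta(y)|\le B_h$ and $|z^\top\alpha|\le B_q$.
4. $\sup_y|F^\circ_a(y)-F_a(y)|\le\beta_n$.
5. $\sigma(P)\ge c_0B$.

Let $\mathcal P_n$ be the class of proximal models, together with their known bases, that satisfy Assumption 2.1. The error in item 4 is at most the product of the two $L_2$ bridge approximation errors (Wang et al., 2026, equation (14)). For bounded bridges, item 5 is a uniform version of their nondegeneracy condition. Throughout, we assume
$$\ell^3\nu\to0,\qquad\text{where }\ \nu=\frac1\kappa\sqrt{\frac dn}. \tag{S}$$
This is the condition $d\log^6n=o(n\kappa^2)$. Constants $C$ depend only on $c_b$, $C_b$ and the confidence level.

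### 2.2 Related Work and Challenges

The closest work is Wang et al. (2026), whose strength measure and doubly robust score we use. Feng et al. (2026) obtain root-$n$ quantile bands with nonunique bridges, under source and continuity conditions that make the outcome bridges a Donsker class. Chen and Christensen (2018) establish sup-norm minimax rates and uniform inference for nonparametric instrumental regression. Their lower bounds concern the structural function, whose values are already not root-$n$ estimable.

*Challenge 1: Bias with many basis functions.* Higher-order corrections allow nearly linear dimension for a single bilinear form in an inverse Gram matrix (Robins et al., 2008; Liu et al., 2017; Liu et al., 2026; Chang and Kuchibhotla, 2026). These results use sup-norm stability of projections or fourth-moment conditions. Here the matrix is nonsymmetric and nearly singular, there is a continuum of targets, and neither condition is assumed.

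*Challenge 2: Coverage without regularity across thresholds.* Inverting $\Sigma$ can turn a slowly varying $\gamma(y)$ into a rapidly oscillating $\theta(y)$. The estimation error may then have no weak limit. We handle this with the Gaussian approximations of Chernozhukov et al. (2017).

*Challenge 3: The smallest possible width.* Exact sup-norm constants are classical in smoothing problems (Korostelev, 1993). Our target is a CDF that is root-$n$ estimable at each point. A lower bound must place the oscillation in the bridge while keeping every latent conditional distribution valid.

## 3 Proximal Estimation and Simultaneous Inference

Sections 3.1, 3.2 and 3.3 address the three challenges in order.

### 3.1 Recursive Bridge Estimation and a Uniform Expansion

Let $n_0=\lceil n/\ell\rceil$, $n_1=n-2n_0$ and $\eta=2\ell/n_0$. The first $n_0$ observations form a pilot sample. From it compute the averages $\widehat\Sigma$ and $\widehat\gamma(y)$, and set $\widehat\theta(y)=\widehat\Sigma^{-1}\widehat\gamma(y)$, using a pseudoinverse if needed. Starting at $\widehat\alpha_{n_0}=0$, update
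$$\widehat\alpha_i=\widehat\alpha_{i-1}+\eta\,\widehat\Sigma^{-\top}w_i(1-z_i^\top\widehat\alpha_{i-1}),\qquad n_0<i\le n. \tag{1}$$
The first $n_0$ updates are a warm-up. Define
$$\widehat\psi_{a,i}(y)=w_i^\top\widehat\theta(y)+z_i^\top\widehat\alpha_{i-1}[\mathbf 1\{Y_i\le y\}-w_i^\top\widehat\theta(y)],\qquad \widehat F_a(y)=\frac1{n_1}\sum_{i>2n_0}\widehat\psi_{a,i}(y).$$

Evaluating a score at nuisances fitted on past data is the online one-step idea of van der Laan and Lendle (2014). The telescoping argument used below comes from averaged stochastic approximation (Polyak and Juditsky, 1992). What makes the combination useful here is a directional error bound free of $d$ and $\kappa$.

**Proposition 3.1.** *Suppose Assumption 2.1 and (S) hold. On a pilot event with probability tending to one,*
$$\max_{2n_0\le i\le n}\ \sup_{\|v\|=1}\big\|v^\top\widehat\Sigma^\top(\widehat\alpha_i-\alpha)\big\|_{L^\ell}\le \frac{CB_q\ell^{3/2}}{\sqrt n},$$
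$$\max_{2n_0<i\le n}\big\|z_i^\top(\widehat\alpha_{i-1}-\alpha)\big\|_{L^\ell}\le CB_q\ell^{3/2}\nu,$$
*where the moments are conditional on the pilot sample.*

**Theorem 3.1.** *Under (S), uniformly over $\mathcal P_n$,*
$$\max_a\sup_{y\in\mathbb R}\Big|\sqrt{n_1}\{\widehat F_a(y)-F_a^\circ(y)\}-\frac1{\sqrt{n_1}}\sum_{i>2n_0}\varphi_{a,y}(O_i)\Big|=O_p\Big(B\,\frac{\sqrt d\log^2n}{\kappa\sqrt n}\Big).$$

Both results are proved in Appendix A. Since $n_1/n\to1$, the pilot and warm-up cost nothing to first order. At each fixed threshold, the error is $O_p(B/\sqrt n)$.

### 3.2 Simultaneous Confidence Bands for $F_a(y)$ and $\Delta_Q(\tau)$

Let $\mathbb G_a(y)$ be a separable centered Gaussian process with the covariance of $\varphi_{a,y}$. Put
$$\Gamma(P)=E\max_a\sup_y|\mathbb G_a(y)|,\qquad \Lambda=\min\{d,\log(e/\kappa)\},\qquad N_*=\min\{\sqrt d/\kappa,\ \kappa^{-2}\}.$$
The next lemma shows that at most about $N_*$ thresholds behave distinctly.

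**Lemma 3.1.** *For $P\in\mathcal P_n$ and $0<u\le1$, the class $\{\varphi_{a,y}\}$ is covered by $CN_*/u^2$ balls of $L_2(P)$ radius $uB$. Moreover, $\Gamma(P)\le CB\sqrt\Lambda$. If $\kappa\to0$, then uniformly over $\mathcal P_n$,*
$$\Gamma(P)\le\{1+o(1)\}\,\sigma(P)\sqrt{2\log N_*}.$$

Draw independent standard normal multipliers $g_i$. Let $\widehat c$ be the conditional $(1-\alpha_{\rm sig})$ quantile of
$$\max_a\sup_y\Big|n_1^{-1/2}\sum_{i>2n_0}g_i\{\widehat\psi_{a,i}(y)-\widehat F_a(y)\}\Big|,$$
and put $\widehat r=\widehat c/\sqrt{n_1}$. The CDF bands are $\widehat F_a\pm\widehat r$. We invert them as in Chernozhukov et al. (2020):
$$Q_a^L(\tau)=\inf\{y:\widehat F_a(y)+\widehat r\ge\tau\},\qquad Q_a^U(\tau)=\inf\{y:\widehat F_a(y)-\widehat r\ge\tau\}.$$
The QTE band is $[Q_1^L-Q_0^U,\ Q_1^U-Q_0^L]$. Infinite endpoints are allowed, and the band is $\mathbb R$ if a difference is undefined. No step uses $\kappa$, $B_h$ or $B_q$.

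**Theorem 3.2.** *Under (S), the following hold uniformly over $P\in\mathcal P_n$.*

*(i) The CDF bands are asymptotically exact:*
$$P\big\{|\widehat F_a(y)-F_a(y)|\le\widehat r\ \text{ for all }a\in\{0,1\},\ y\in\mathbb R\big\}\to1-\alpha_{\rm sig}.$$

*(ii) With probability tending to one, $\widehat c\le\Gamma(P)+C\sigma(P)$, and hence $\widehat r\le CB\sqrt{\Lambda/n}$. If $\kappa\to0$, then also*
$$\widehat r\le\{1+o_p(1)\}\,\sigma(P)\sqrt{2\log N_*/n}.$$

*(iii) On the event in (i), the QTE band covers $\Delta_Q(\tau)$ for every $\tau\in(0,1)$. When $\tau\pm2\widehat r\in(0,1)$, its width is at most $\sum_a\{Q_a(\tau+2\widehat r)-Q_a(\tau-2\widehat r)\}$.*

Appendix B contains the proofs. By (ii), the bands retain root-$n$ width whenever $\Gamma(P)$ is bounded. This is the case for bounded finite-dimensional bridges that obey a fixed polynomial entropy bound.

### 3.3 Minimax Width

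Write $\|\cdot\|_\infty$ for the supremum norm. The infima below range over all estimators.

**Theorem 3.3.** *Suppose (S) holds, $d\ge2$, $B_h,B_q\ge4$, $c_b\le1/4$, $C_b\ge2$ and $c_0\le1/100$.*

*(i) If $\kappa B\le1/64$, there is an absolute $c>0$ such that, for all large $n$,*
$$\inf_{\widetilde F}\sup_{P\in\mathcal P_n}P\bigg\{\|\widetilde F-F_1\|_\infty\ge cB\sqrt{\frac{\min\{d,\log(1/(\kappa B))\}}{n}}\bigg\}\ge\frac14 .$$
*The same bound holds for estimating $\Delta_Q$ on $[1/3,2/3]$. Both bounds hold on a submodel with binary proxies and counterfactual densities between $1/2$ and $3/2$ on $[0,1]$.*

*(ii) Suppose $B_h,B_q$ are fixed, $c_0B<1$, $\kappa\to0$ and $d/\log(1/\kappa)\to\infty$. For every $\epsilon>0$,*
$$\inf_{\widetilde F}\sup_{P\in\mathcal P_n}P\bigg\{\|\widetilde F-F_1\|_\infty\ge(1-\epsilon)\,\sigma(P)\sqrt{\frac{2\log N_*}{n}}\bigg\}\to1 .$$

The proof is in Appendix C. All models used there satisfy completeness and have no approximation error.

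Whenever a band covers, the error of its midpoint is at most its largest half-width. Theorem 3.3 therefore also bounds the half-width of any uniformly valid band, with the probabilities reduced by $\alpha_{\rm sig}+o(1)$.

Part (i) matches Theorem 3.2 when $d$ is bounded or $B\le\kappa^{-b}$ for a fixed $b<1$. This includes the QTE band on the stated submodel. For fixed $B_h,B_q$, uniformly root-$n$ CDF bands are possible exactly when $\min(d,1/\kappa)$ stays bounded. Part (ii) matches the leading constant of Theorem 3.2(ii).

For example, take bounded bridges, $d=n^{0.4}$ and $\kappa=n^{-1/4}$. Then $d/(\kappa\sqrt n)\to\infty$, but (S) holds. Here $N_*=n^{0.45}$, and the minimax half-width is asymptotically $\sigma\sqrt{0.9\log n/n}$.

## 4 Discussion

In the worst case, weak proxies make a counterfactual CDF as hard to cover as $N_*$ independent normal means. The proposed bands pay this cost only when the covariance of the influence functions requires it.

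Our assumptions do not contain those of Wang et al. (2026) in every regime. Their rate condition is milder when $d=o(\log^6n)$, and our approximation-error condition carries an extra logarithm. We also place the envelope bounds on the finite-dimensional bridges rather than the true ones. The results are asymptotic, and we report no numerical study. The exact constant remains open for QTE bands and for $d\asymp\log(1/\kappa)$.

## A Proofs for Recursive Bridge Estimation and the Uniform Expansion

We work along an arbitrary sequence $P_n\in\mathcal P_n$, which gives uniformity, and take $n$ large. Assumption 2.1 and (S) imply
$$\|\theta(y)\|\le CB_h,\quad \|\alpha\|\le CB_q,\quad |\varphi_{a,y}|\le4B,\quad \sqrt d/\kappa\le\sqrt n .$$

### A.1 Two Inequalities and the Pilot Event

For martingale differences and $p\ge2$, Pinelis (1994, Theorem 4.1) gives
$$\Big\|\sum_jX_j\Big\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum_jE_{j-1}X_j^2\Big)^{1/2}\Big\|_{L^p}+Cp\,\big\|\max_j|X_j|\big\|_{L^p}.$$
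The $L^\ell$ norm of a maximum of $n^b$ variables is at most $e^b$ times their largest $L^\ell$ norm. For at most $n$ differences, it follows that
$$\Big\|\sum_jX_j\Big\|_{L^\ell}\le C\sqrt\ell\Big(\sum_j\|E_{j-1}X_j^2\|_{L^{\ell/2}}\Big)^{1/2}+C\ell\max_j\|X_j\|_{L^\ell}. \tag{2}$$

We also use matrix Bernstein (Tropp, 2012, Theorem 1.6). Suppose $m$ iid centered matrices of size at most $d\times d$ satisfy $\|X\|\le R$ and $\|EXX^\top\|,\|EX^\top X\|\le V$. Their average has norm above $x$ with probability at most $2d\exp\{-mx^2/(2V+2Rx/3)\}$. For the centered versions of $zw^\top$ and $ww^\top$, we can take $R,V\le Cd$.

Finally, $E\sup_y\|\widehat\gamma(y)-\gamma(y)\|\le4\sqrt{C_bd/n_0}$. To see this, symmetrize, order the observations by $Y_i$, and apply Doob's $L_2$ inequality to the signed partial sums, as in Wang et al. (2026, Appendix A.3).

Matrix Bernstein and Markov's inequality now show that
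$$\|\widehat\Sigma-\Sigma\|+\sup_y\|\widehat\gamma(y)-\gamma(y)\|\le C\ell\sqrt{d/n}$$
with probability tending to one. The right side is $o(\kappa)$. Since $\widehat\theta-\theta=\widehat\Sigma^{-1}\{\widehat\gamma-\gamma-(\widehat\Sigma-\Sigma)\theta\}$, on this event
$$\|\widehat\Sigma^{-1}\|\le2/\kappa,\qquad \|\widehat\Sigma^{-1}\Sigma-I\|\le1/2,\qquad \sup_y\|\widehat\theta(y)-\theta(y)\|\le CB_h\ell\nu. \tag{3}$$
In Appendices A and B, we condition on an arbitrary sequence of pilot samples in this event.

### A.2 Proof of Proposition 3.1

*Step 1: Rewrite the recursion.* Put $e_i=\widehat\alpha_i-\alpha$, $f_i=\widehat\Sigma^\top e_i$ and $K=\Sigma^\top\widehat\Sigma^{-\top}$. The conditional mean of $w_i(1-z_i^\top\widehat\alpha_{i-1})$ is $-\Sigma^\top e_{i-1}=-Kf_{i-1}$. Let $\xi_i$ be this vector minus its conditional mean. By (1),
$$f_i=(I-\eta K)^{i-n_0}f_{n_0}+\eta\sum_{j=n_0+1}^i(I-\eta K)^{i-j}\xi_j. \tag{4}$$
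By (3), $\|I-\eta K\|\le\rho^2$, where $\rho=(1-\eta/2)^{1/2}$.

*Step 2: Bound the noise through directional moments.* Let $m_i=\sup_{\|v\|=1}\|v^\top f_i\|_{L^\ell}$. For each fixed value of $z$,
$$\|z^\top e_i\|_{L^\ell}=\|(\widehat\Sigma^{-1}z)^\top f_i\|_{L^\ell}\le C\sqrt d\,m_i/\kappa. \tag{5}$$
Thus $\|1-z^\top\widehat\alpha_i\|_{L^\ell}\le u_i:=2B_q+C\sqrt d\,m_i/\kappa$.

The observation $O_j$ is independent of $\widehat\alpha_{j-1}$. For fixed $v$, Minkowski's integral inequality gives
$$\|E_{j-1}(v^\top\xi_j)^2\|_{L^{\ell/2}}\le\int(v^\top w)^2\,\|1-z^\top\widehat\alpha_{j-1}\|_{L^\ell}^2\,dP(w,z)\le C\|v\|^2u_{j-1}^2 .$$
Fubini's theorem and conditional Jensen's inequality give $\|v^\top\xi_j\|_{L^\ell}\le C\sqrt d\,\|v\|u_{j-1}$.

*Step 3: Close the recursion.* Apply (2) to a unit linear functional of (4). Because $\sum_{t\ge0}\rho^{2t}=2/\eta$,
$$m_i\le\rho^{i-n_0}m_{n_0}+C(\sqrt{\eta\ell}+\eta\ell\sqrt d)\max_{n_0<j\le i}\rho^{i-j}u_{j-1}.$$
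Condition (S) gives $\eta\ell d\le1$. Hence
$$m_i\le\rho^{i-n_0}m_{n_0}+a_n+b_n\max_{n_0<j\le i}\rho^{i-j}m_{j-1},$$
where $a_n=CB_q\sqrt{\eta\ell}$ and $b_n=C\sqrt{\eta\ell d}/\kappa\le C\ell^{3/2}\nu\to0$. Once $b_n\le\rho/2$, induction on $i$ yields
$$m_i\le2\rho^{i-n_0}m_{n_0}+2a_n .$$
We have $m_{n_0}\le CB_q$ and $\rho^{n_0}\le e^{-\eta n_0/4}=n^{-1/2}$. This proves the first bound. The second follows from (5) and the independence of $z_i$ and $e_{i-1}$. ∎

### A.3 Proof of Theorem 3.1

*Step 1: Reduce to finitely many thresholds.* Let $F_Y$ be the CDF of the observed outcome. Partition $\mathbb R$ according to the value of $\lfloor n^4F_Y(y)\rfloor$. Refine the cells at the pilot outcomes, so that $\widehat\theta$ is constant on each cell. Choose one point per cell to form a grid $\mathcal G$ with $|\mathcal G|\le n^5$. Let $\bar y$ denote the representative of $y$.

Within an original cell, the union of the intervals $(y,y']$ with both endpoints in the cell has $Y$-probability at most $n^{-4}$. This remains true when $Y$ has atoms. The probability that some such union contains two further outcomes is at most $(n^4+1)n^{-6}$. Outside that event, replacing any $y$ by $\bar y$ changes at most one indicator $\mathbf 1\{Y_i\le y\}$.

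Also, $\|\theta(y)-\theta(\bar y)\|\le C\sqrt d\,n^{-4}/\kappa\le n^{-3}$. Proposition 3.1 gives $\max_{i>2n_0}|z_i^\top\widehat\alpha_{i-1}|=O_p(B_q)$. Therefore, for either $V_i(y)=\varphi_{a,y}(O_i)$ or $V_i(y)=\widehat\psi_{a,i}(y)-F_a^\circ(y)$,
$$\sup_y\sum_{i>2n_0}|V_i(y)-V_i(\bar y)|=O_p(B_q). \tag{6}$$
Since $\nu\ge n^{-1/2}$, it suffices to prove the theorem on $\mathcal G$.

*Step 2: Decompose the remainder.* Put $r_i(y)=\mathbf 1\{Y_i\le y\}-w_i^\top\theta(y)$ and $D_i(y)=\widehat\psi_{a,i}(y)-F_a^\circ(y)-\varphi_{a,y}(O_i)$. Expanding gives
$$D_i(y)=(z_i^\top e_{i-1})\,r_i(y)+\{\widehat\theta(y)-\theta(y)\}^\top w_i(1-z_i^\top\widehat\alpha_{i-1}). \tag{7}$$

The first term is a martingale difference, because $Ez_ir_i(y)=0$. Since $|r_i(y)|\le2B_h$, inequality (2) and Proposition 3.1 bound the $L^\ell$ norm of its normalized sum by $CB\ell^2\nu$.

By (1), the normalized sum of the second term equals
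$$\frac{\{\widehat\theta(y)-\theta(y)\}^\top(f_n-f_{2n_0})}{\eta\sqrt{n_1}}.$$
The vector $\widehat\theta(y)-\theta(y)$ is fixed by the pilot. Using (3), Proposition 3.1 and $\eta\asymp\ell^2/n$, the $L^\ell$ norm of this expression is at most $CB\ell^{1/2}\nu$. Taking the maximum over $\mathcal G$ and both arms costs only a constant in $L^\ell$. ∎

## B Proofs for Simultaneous Inference

### B.1 Proof of Lemma 3.1

*Step 1: Cover the influence functions.* Let $t=|F_Y(y)-F_Y(y')|$. Cauchy–Schwarz in each direction gives $\|\gamma(y)-\gamma(y')\|\le C\sqrt t$. The bound on $\|z\|$ gives $\|\gamma(y)-\gamma(y')\|\le C\sqrt d\,t$. Write
$$\varphi_{a,y}=(1-z^\top\alpha)w^\top\theta(y)+\big[z^\top\alpha\,\mathbf 1\{Y\le y\}-F_a^\circ(y)\big]. \tag{8}$$
Both terms have mean zero, and
$$\|\varphi_{a,y}-\varphi_{a,y'}\|_{L_2(P)}\le CB_q\big\{\kappa^{-1}\min(\sqrt t,\sqrt d\,t)+\sqrt t\big\}.$$
This is at most $uB$ when $t\le u^2/(CN_*)$. Partitioning the range of $F_Y$ into intervals of that length proves the covering bound.

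*Step 2: Bound the Gaussian supremum.* Apply the Gaussian maximal inequality to a net of radius $uB$, and Dudley's chaining bound below that radius. This gives
$$\Gamma(P)\le\{\sigma(P)+CBu\}\sqrt{2\log(CN_*/u^2)}.$$
Taking $u=1$ gives $\Gamma(P)\le CB\sqrt{\log(e/\kappa)}$. If $\kappa\to0$, take $u=1/\log N_*$ and use $\sigma(P)\ge c_0B$ to obtain the sharp bound.

For the bound in $d$, treat the terms of (8) separately. The first corresponds to a Gaussian process $\zeta^\top\theta(y)$ with $E\|\zeta\|\le CB_q\sqrt d$, so it contributes at most $CB\sqrt d$. The second has covering numbers at most $C/u^2$ at radius $uB_q$, so it contributes at most $CB_q$. ∎

### B.2 Proof of Theorem 3.2

We use two facts from Chernozhukov et al. (2017).

- **Gaussian approximation** (Proposition 2.1 and Corollary 4.2). Take $n$ iid centered vectors in $\mathbb R^p$ whose coordinates have unit variance and are bounded by $b$. If $b^2\log^7(pn)/n\to0$, the law of their normalized sum approaches the matching Gaussian law uniformly over rectangles. The same holds in probability for the conditional law of the empirically centered Gaussian multiplier sum.
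- **Nazarov's inequality** (Lemma A.1). If $p$ centered jointly Gaussian variables have standard deviations at least $s$, their maximum absolute value falls in any interval of length $t$ with probability at most $Ct\sqrt{\log(2p)}/s$.

*Step 1: Replace the estimated scores.* Let $\widehat T=\sqrt{n_1}\max_a\|\widehat F_a-F_a\|_\infty/B$, and let $\widehat T^*$ be the multiplier statistic divided by $B$. Let $T$, $T^*$ and $T^G$ be the absolute maxima of the empirical, empirically centered multiplier, and Gaussian processes of $\varphi_{a,y}/B$ on $\{0,1\}\times\mathcal G$.

Theorem 3.1, Assumption 2.1(4) and (S) give $\widehat T-T=o_p(1/\ell)$. Matrix Bernstein gives $\|n_1^{-1}\sum_iw_iw_i^\top\|=O_p(1)$. Together with (3), (7) and Proposition 3.1, this yields
$$\sup_y\Big\{n_1^{-1}\sum_{i>2n_0}D_i(y)^2\Big\}^{1/2}=O_p(B\ell^{3/2}\nu).$$
Given the data, the multiplier process of the $D_i$ is Gaussian, with standard deviations bounded by the left side. Its maximum on $\mathcal G$ is therefore $O_p(B\ell^2\nu)$. By (6), discretization adds $O_p(B_q\sqrt{\ell/n})$. Thus $\widehat T^*-T^*=o_p(1/\ell)$.

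Choose $\epsilon_n\to0$, with $\epsilon_n\ge1/\ell$, such that both differences are at most $\epsilon_n^2/\ell$ in absolute value with probability tending to one.

*Step 2: Approximate the distributions.* Discard the coordinates whose standard deviation is below $\epsilon_n/\sqrt\ell$. Bernstein's inequality and a union bound show that their maxima are $O_p(\epsilon_n)$ in all three processes. For the multiplier process, apply it to $g_i\varphi_{a,y}(O_i)/B$; empirical centering adds only $O_p(\sqrt{\ell/n})$.

After standardization, the remaining coordinates are bounded by $4\ell^{3/2}$, so the Gaussian approximation applies. By Nazarov's inequality, a shift of $\epsilon_n^2/\ell$ changes their Gaussian probabilities by $O(\epsilon_n)$. For every fixed $x_0>0$, we conclude that
$$\sup_{x\ge x_0}|P(\widehat T\le x)-P(T^G\le x)|\to0,\qquad \sup_{x\ge x_0}|P_g(\widehat T^*\le x)-P(T^G\le x)|\overset{p}{\to}0. \tag{9}$$
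Here $P_g$ is conditional on the data. Markov's inequality converts the preceding joint probability bounds into conditional ones.

*Step 3: Obtain coverage and width.* By Assumption 2.1(5), some grid coordinate has standard deviation at least $c_0/2$. Thus $T^G$ has a continuous law, and each fixed quantile $c_n(p)$ is bounded away from zero. For small fixed $\delta>0$, (9) implies
$$c_n(1-\alpha_{\rm sig}-\delta)\le\widehat c/B\le c_n(1-\alpha_{\rm sig}+\delta)$$
with probability tending to one. By (9) again, $P(\widehat T\le\widehat c/B)$ is within $\delta+o(1)$ of $1-\alpha_{\rm sig}$. This proves (i).

With $\delta=\alpha_{\rm sig}/2$, Gaussian concentration bounds $Bc_n(1-\alpha_{\rm sig}+\delta)$ by $\Gamma(P)+C\sigma(P)$. Lemma 3.1 then gives (ii).

*Step 4: Invert the bands.* On the coverage event,
$$F_a-2\widehat r\le\widehat F_a-\widehat r\le F_a\le\widehat F_a+\widehat r\le F_a+2\widehat r .$$
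Taking first crossings of $\tau$ gives
$$Q_a(\tau-2\widehat r)\le Q_a^L(\tau)\le Q_a(\tau)\le Q_a^U(\tau)\le Q_a(\tau+2\widehat r).$$
Subtracting across arms proves (iii). ∎

## C Proofs for the Minimax Width

A *tent* on an interval is the piecewise linear function equal to one at the midpoint and zero at and beyond the endpoints. Write $[m]=\{1,\dots,m\}$. Hoeffding's inequality and greedy selection give at least $e^{b^2m/2}$ vectors in $\{\pm1\}^m$ with pairwise inner products at most $bm$, for $0<b<1$.

All outcomes below lie in $[0,1]$, and formulas are stated for $y\in[0,1]$. Outside this interval the outcome bridges equal zero or one.

### C.1 Proof of Theorem 3.3(i)

We use the standard reduction to testing among finitely many hypotheses (Tsybakov, 2009, Chapter 2).

*Step 1: Construct the models.* Set
$$m=\lfloor d/2\rfloor,\qquad M=\max\big\{2,\lfloor\min(e^{m/8},1/(32\kappa B))\rfloor\big\},$$
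$$r=\frac1{8B_hM},\qquad s=\frac2{B_q},\qquad \epsilon=\frac1{rs}\sqrt{\frac{\log M}{8n}} .$$
Then $rs\ge8\kappa$ and $\log M\ge c\min\{d,\log(1/(\kappa B))\}$. Also $\epsilon\le1/2$, because $\log M\le d\le n\kappa^2$.

Choose $\omega^1,\dots,\omega^M\in\{\pm1\}^m$ with pairwise inner products at most $m/2$; for $M=2$, use opposite vectors. Divide $[1/3,2/3]$ into $M$ equal intervals, with tents $t_j$ and midpoints $y_j$. Put
$$g_x(y)=\frac{B_h}4\sum_j\omega^j_x\,t_j(y),\qquad\text{so that}\quad r|g_x'|\le\frac3{16}.$$

In model $P_k$, set $\rho_x=1+\epsilon\omega^k_x$. In the reference model $P_0$, set $\rho_x=1$. Let $X$ be uniform on $[m]$ and let $A$ be an independent fair coin. Generate $U,W,Z\in\{\pm1\}$, with $W$ and $Z$ independent given $(U,A,X)$, by
$$E(U\mid A,X)=\tfrac12(1-A),\quad E(W\mid U,A,X)=rU,\quad E(Z\mid U,A,X)=s\rho_X^{A}\,U .$$
Let $Y(0)$ be an independent uniform variable. Given all other variables, let $Y(1)$ have CDF
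$$y+\frac{r}{1-r^2}\,\frac{g_X(y)}{\rho_X}\,(U-rW).$$
Its density lies in $[1/2,3/2]$. The latent independence conditions, positivity and completeness hold by construction.

*Step 2: Verify Assumption 2.1.* We have $P(A=1\mid U,X)=1/(2+U/2)$. Conditioning on $(U,X)$ shows that the bridges are
$$h_{0,y}=y,\quad h_{1,y}=y+\frac{g_X(y)}{\rho_X}W,\quad q_0=\frac73-\frac{2Z}{3s},\quad q_1=2+\frac{Z}{2s\rho_X}.$$
They obey the bounds $B_h$ and $B_q$.

Use the bases $\sqrt m\,\mathbf 1\{X=x\}(1,W)$ and $\sqrt m\,\mathbf 1\{X=x\}(1,Z)$, for $x\in[m]$. These represent the bridges exactly, and their Gram eigenvalues lie in $[1/4,2]$. Each $2\times2$ block of $2\Sigma$ has norm at most two and determinant $\operatorname{Cov}(W,Z\mid A=a,X=x)\ge rs/2$. Hence $\sigma_{\min}(\Sigma)\ge rs/8\ge\kappa$.

Summing over $U$, the density of $(W,Z,Y)$ given $A=1,X=x$ is
$$\tfrac14\{1+rs\rho_xWZ+rs\,g_x'(Y)Z\}. \tag{10}$$
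On $\{A=1,Z=1\}$, which has probability $1/4$, the coefficient of $W$ in $\varphi_{1,y_1}$ has magnitude at least $B/36$. By (10), the variance of $W$ given the other observed variables is at least $3/4$ there. Thus $\sigma(P_k)\ge B/100$.

*Step 3: Separate the targets.* We have $F_1^{(k)}(y)=y+\frac r{4m}\sum_xg_x(y)/\rho_x$, with $1/\rho_x=(1-\epsilon\omega^k_x)/(1-\epsilon^2)$. For distinct $j,k\in[M]$,
$$F_1^{(k)}(y_j)-F_1^{(j)}(y_j)\ge\delta:=\frac{rB_h\epsilon}{32}=\frac B{64}\sqrt{\frac{\log M}{8n}} .$$
At $\tau=F_1^{(k)}(y_j)\in[1/3,2/3]$, the two QTEs differ by at least $2\delta/3$, because the densities are at most $3/2$.

*Step 4: Bound the testing probability.* The observed law in arm zero is the same in all models. By (10), $\chi^2(P_k,P_0)\le(rs\epsilon)^2$. The likelihood ratio for $n$ observations therefore has second moment at most $M^{1/8}$ under $P_0$.

For either target, let $E_k$ be the event that the estimator is at distance less than $\delta/3$ from its value under $P_k$. These events are disjoint. Cauchy–Schwarz gives
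$$\frac1M\sum_kP_k(E_k)\le\frac{M^{1/16}}M\sum_kP_0(E_k)^{1/2}\le M^{-7/16}<\frac34 .\qquad∎$$

### C.2 A Bound on Posterior Concentration

The following consequence of Hargé's inequality avoids a normal approximation to a high-dimensional posterior.

**Lemma C.1.** *Let $\Pi$ have a positive density $\pi$ on $\mathbb R^D$ such that $\log\pi(v)+\lambda\|v\|^2/2$ is convex. Let $\mathsf N=N(0,\lambda^{-1}I)$. For every closed convex set $S$,*
$$\Pi(S)\le\mathsf N\{(S-S)/2\}.$$

*Proof.* Hargé (2004, Theorem 1.1) shows that $\int fg\,d\mathsf N\le\int f\,d\mathsf N\int g\,d\mathsf N$ when $f$ is convex, $g$ is log-concave, and $\int vg(v)\,d\mathsf N(v)=0$.

By intersecting with large balls, we may assume that $S$ is compact. We may also assume it has nonempty interior. Choose $v_0$ to maximize $\mathsf N(S-v_0)$. The first-order condition is $\int_{S-v_0}v\,d\mathsf N(v)=0$.

The ratio $f$ of $\pi(v_0+\cdot)$ to the density of $\mathsf N$ is log-convex, hence convex, and $\int f\,d\mathsf N=1$. Taking $g=\mathbf 1_{S-v_0}$ gives $\Pi(S)\le\mathsf N(S-v_0)$. By symmetry and log-concavity of $\mathsf N$, this is at most the measure of $\{(S-v_0)+(v_0-S)\}/2=(S-S)/2$. ∎

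### C.3 Proof of Theorem 3.3(ii)

*Step 1: Construct the observed laws.* Fix $0<\epsilon\le1/20$ and let $m=\lceil4\epsilon^{-2}\log(1/\kappa)\rceil$. Let $k$ be the largest power of two not exceeding $\min\{d/(2m),\ \kappa^{-2}/\log(1/\kappa)\}$. Set
$$r=4\kappa\sqrt k,\qquad M=k\Big\lfloor\frac1{r\log(1/r)}\Big\rfloor,\qquad D=km .$$
Then $r\to0$, $2D\le d$ and $M\le\kappa^{-2}$. Since $k\asymp\min(d,\kappa^{-2})/\log(1/\kappa)$, we also have $\log M\sim\log N_*$.

Let $H$ be a $k\times k$ Hadamard matrix, so its entries are $\pm1$ and $HH^\top=kI$. Choose $\omega^1,\dots,\omega^M\in\{\pm1\}^m$ with pairwise inner products at most $\epsilon m$.

Starting at zero, lay down consecutive intervals $I_1,\dots,I_M$ of length $2r/(\epsilon k)$. Their total length tends to zero. Let $t_i$ and $y_i$ be their tents and midpoints, and let $j(i)\in[k]$ be congruent to $i$ modulo $k$.

The proxies $Z=(J,Z')$ and $W=(L,W')$ take values in $[k]\times\{\pm1\}$. Let $A$, $X\in[m]$ and $Z$ be independent and uniform, and write $s_a=1-2a$. For $u=(u_{l,x})\in[-\epsilon,\epsilon]^D$, give $(W,Y)$ the following conditional density with respect to the uniform law:
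$$\begin{aligned}p_u={}&1+\epsilon\,(k\mathbf 1\{L=J\}-1)+rH_{JL}Z'W'+s_AW'u_{L,X}\\&+\epsilon\sum_i\mathbf 1\{Y\in I_i\}\Big[k\mathbf 1\{J=j(i)\}\{1+Z'\omega^i_X\operatorname{sgn}t_i'(Y)\}-1\Big].\end{aligned} \tag{11}$$
This integrates to one because $k$ divides $M$. For large $n$, it is at least $1-4\epsilon$.

Define $\delta_{j,x}=r^{-1}\sum_lH_{jl}u_{l,x}$, and let
$$\mathcal U=\{u:\ \max|u_{l,x}|\le\kappa,\ \max|\delta_{j,x}|\le1/\ell\}.$$
Steps 2 and 3 show that every $u\in\mathcal U$ gives a member of $\mathcal P_n$.

*Step 2: Construct the latent variable.* Work conditionally on $X$. Let $p_{\zeta,a}$ be (11) at $Z=\zeta$, $A=a$, and put
$$\pi_a(j,z')=\frac{1+s_az'\delta_{j,X}}{2k},\qquad \bar p_a=\sum_\zeta\pi_a(\zeta)\,p_{\zeta,a}.$$
The unweighted average of $p_{\zeta,a}$ over $\zeta$ is $1+s_aW'u_{L,X}$. Thus $\bar p_a\le1+o(1)$, and $2p_{\zeta,a}-\bar p_a$ is a positive density. The $W$-marginal of $\bar p_a$ is $1+2s_aW'u_{L,X}$. Consequently the $W$-marginal of $2p_{\zeta,a}-\bar p_a$ does not depend on $a$.

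Given $(A,Z,X)$, set $U=Z$ with probability $1/2$, and otherwise draw $U$ from $\pi_A$. Given $U=\zeta$ and $X$, generate $(W,Y(0),Y(1))$ independently of $(A,Z)$, so that $(W,Y(a))$ has density $2p_{\zeta,a}-\bar p_a$. This is possible because the two $W$-marginals agree.

The observed density is then $\frac12(2p_{\zeta,a}-\bar p_a)+\frac12\bar p_a=p_{\zeta,a}$, as required. The independence conditions and positivity hold. Completeness holds because the transition matrix $\frac12(I+\mathbf 1\pi_a^\top)$ from $Z$ to $U$ is invertible.

*Step 3: Verify Assumption 2.1.* Use normalized cell indicators of $(W,X)$ and $(Z,X)$ as bases. They have dimension $2D$, and the Gram matrices are $I$ and $I/2$. At $u=0$, the singular values of $2\Sigma$ belong to $\{1,\epsilon,r/\sqrt k\}$, with $r/\sqrt k=4\kappa$. The term in $u$ changes $2\Sigma$ by at most $\kappa$ in operator norm. Hence $\sigma_{\min}(\Sigma)\ge\kappa$.

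Define
$$e_j(y)=\epsilon\int_0^y\sum_i\mathbf 1\{t\in I_i\}\,(k\mathbf 1\{j=j(i)\}-1)\,dt .$$
Then $|e_j|\le2r$ and $\sum_je_j=0$. The CDF of $Y$ given $(A,Z,X)$ is
$$y+e_J(y)+rZ'\sum_i\mathbf 1\{J=j(i)\}\,\omega_X^i\,t_i(y).$$
Also, $E(H_{jL}W'\mid A,Z,X)=rZ'\mathbf 1\{J=j\}+s_Ar\delta_{j,X}/k$. Substitution into the bridge equations therefore verifies
$$h_{a,y}=y+\frac{e_L(y)}\epsilon+\sum_it_i(y)\,\omega^i_X\Big\{H_{j(i)L}W'-\frac{s_ar\delta_{j(i),X}}k\Big\},\qquad q_a=2(1-s_aZ'\delta_{J,X}).$$
Both bridges are bounded by $2+o(1)$. Uniformly in $u\in\mathcal U$ and $y$,
$$\varphi_{a,y}=\pm\sum_it_i(y)+2\cdot\mathbf 1\{A=a\}(\mathbf 1\{Y\le y\}-y)+o(1),$$
where the sign is random. Since $Y$ is uniform in each arm, the second term has variance $2y(1-y)$. This variance is $o(1)$ on the tents and at most $1/2$ elsewhere. Thus $\sigma(P_u)\to1$ uniformly, and $P_u\in\mathcal P_n$.

Finally, $W$ is uniform given $X$. Taking the expectation of $h_{1,y_i}$ gives
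$$F_1(y_i)=y_i+\langle c^i,u\rangle/D,\qquad c^i_{l,x}=H_{j(i)l}\,\omega^i_x. \tag{12}$$
The sign vectors $c^i$ have pairwise inner products at most $\epsilon D$.

*Step 4: Bound the posterior curvature.* Fix an odd $C^2$ function $T$ that equals the identity near zero and is concave on $[0,\infty)$. Require $|T|\le\epsilon$, $0\le T'\le1$, and bounded $T''$. Then $TT''\le0$.

Put $\bar n=n/D$. Draw $v\sim N\{0,(\epsilon\bar n)^{-1}I_D\}$ and set $u=T(v)$ coordinatewise. The standard deviations of $v_{l,x}/\kappa$ and $r^{-1}\sum_lH_{jl}v_{l,x}$ are at most $\nu/\sqrt\epsilon$. By (S) and a union bound, $u=v\in\mathcal U$ with probability tending to one.

The posterior of $v$ factorizes over the cells $b=(l,x)$. For an observation $t$ in cell $b$, write its likelihood as $p_t=p_t^0+\xi_tT(v_b)$. Here $p_t^0$ is (11) at $u=0$, and $\xi_t=s_{A_t}W_t'$. Minus the second derivative of the log posterior in $v_b$ equals
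$$\epsilon\bar n+T'(v_b)^2\sum_{t\in b}\frac1{p_t^{2}}-T''(v_b)\sum_{t\in b}\frac{\xi_t}{p_t^0}+T(v_b)T''(v_b)\sum_{t\in b}\frac1{p_t^0p_t}. \tag{13}$$

The last term is nonpositive. Under $P_u$, each cell has probability $1/D$, and $|E[\mathbf 1\{t\in b\}\xi_t/p_t^0]|\le2|u_b|/D$. Since $\bar n/\ell\to\infty$, Bernstein's inequality shows that, uniformly over cells, the counts are $\bar n\{1+o_p(1)\}$ and $\sum_{t\in b}\xi_t/p^0_t=o_p(\bar n)$.

It follows that, with probability tending to one under the joint law of $v$ and the data, (13) is at most
$$\{\epsilon+(1-4\epsilon)^{-2}+o(1)\}\,\bar n\le\lambda:=(1+13\epsilon)\bar n$$
for every cell and every value of $v_b$. On this event Lemma C.1 applies to the posterior.

*Step 5: Conclude.* Let $x=(1-8\epsilon)\sqrt{2\log M/n}$. For any estimator $\widetilde F$, define the closed convex set
$$S=\Big\{v:\ \max_i\big|\widetilde F(y_i)-y_i-\langle c^i,v\rangle/D\big|\le x\Big\}.$$
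Then $(S-S)/2\subset\{v:\max_i\langle c^i,v\rangle/D\le x\}$. Under $\mathsf N=N(0,\lambda^{-1}I)$, the variables $\langle c^i,v\rangle/D$ have variance $1/\{(1+13\epsilon)n\}$ and correlations at most $\epsilon$. Slepian's inequality gives
$$\mathsf N\{(S-S)/2\}\le P\Big\{\sqrt{1-\epsilon}\max_{1\le i\le M}G_i+\sqrt\epsilon\,G_0\le(1-\epsilon)\sqrt{2\log M}\Big\}\to0,$$
where the $G_i$ are independent standard normal variables.

By Step 4, the joint probability that $v\in S$ tends to zero, uniformly over estimators. By (12), each estimator therefore has some $u\in\mathcal U$ for which $P_u(\|\widetilde F-F_1\|_\infty\le x)=o(1)$. Since $\sigma(P_u)\to1$, $\log M\sim\log N_*$, and $\epsilon$ is arbitrarily small, part (ii) follows. ∎
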